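# Cavity Flow Language Models: Lipschitz-Free Sampling Guarantees via Cross-Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow language models generate text by integrating an ODE whose denoiser is trained with cross-entropy. Lee et al. (2026) bound the error of this sampler by the excess risk, with a constant exponential in the Lipschitz constant of the model. We remove that dependence. Call a denoiser a *cavity denoiser* if it applies Bayes' rule at each position to a prior computed from the other positions. Any Lipschitz denoiser can be converted to this form, without data and with an arbitrarily small increase in loss. For a cavity denoiser with excess risk $\epsilon$ on sequences of length $L$, the probability flow stopped at time $1-\xi$ has squared Hellinger error at most $5L\epsilon/\xi^5$. This holds for every data distribution and vocabulary, and involves no derivative of the model. The decoded text is within total variation $\tilde O(\sqrt{L\epsilon})$ of the data. We show that this rate is optimal for cavity denoisers up to logarithms, and that no such bound holds for unrestricted denoisers. The guarantee extends to Euler sampling and to one-step flow maps with arbitrary measurable students.

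## 1 Introduction

A flow language model (FLM) transports Gaussian noise to one-hot encodings of text along a deterministic path. Because the path is deterministic, it can be distilled into a flow map language model (FMLM) that generates in one step [1]. The link between training and generation is Proposition 3.2 of Lee et al. [1]: an excess cross-entropy of $\epsilon$ gives a squared Wasserstein error of at most $C\epsilon$.

The constant $C$ is exponential in the Lipschitz constant of the learned velocity, which the loss does not control. This difficulty is common to deterministic samplers. Other analyses assume an accurate Jacobian [2] or bounded higher derivatives [3], and a small denoising error alone is known to be insufficient [2, 4].

For language, the missing control can be obtained exactly. The density of a flow depends on the Jacobian of its velocity only through the trace. The trace measures how each position responds to its own noisy token, and Bayes' rule dictates that response. The response to the context, which is what must be learned, does not enter the trace. Our **main contributions** are:

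- We prove that the excess risk of a cavity denoiser controls its probability flow in Hellinger distance, with no dependence on smoothness or vocabulary size. This gives a total variation bound for decoded text, and the Wasserstein bound of [1] with a constant independent of the model (Theorem 3.3).
- We project a general denoiser onto cavity form. The projection does not increase the cross-entropy for any data distribution (Theorem 3.4).
- We prove a matching lower bound in $L$ and $\epsilon$, and show that the guarantee fails without the cavity form (Theorem 3.5).
- We extend the guarantee to Euler sampling and one-step generation (Theorems 4.1 and 4.2).

## 2 Background

Let $V$ be a vocabulary with $|V|\ge2$, and let $p$ be a distribution on $V^L$. Draw $y\sim p$, let $x_1\in\mathbb R^{L\times|V|}$ be its one-hot encoding, and let $x_0\sim\mathsf N(0,I)$ be independent. The interpolant $I_t=(1-t)x_0+tx_1$ has law $p_t$. The decoder $g$ takes the argmax at each position.

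We write $\mathsf H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_{L^2}$ for the Hellinger distance. It satisfies $\mathsf H^2/2\le\mathsf{TV}\le\mathsf H$.

**Flow language models.** A *denoiser* $\hat D_t(x)$ outputs a probability vector $\hat D_t^l(x)$ on $V$ at each position $l$. The cross-entropy objective is minimized by $D_t(x)=\mathbb E[x_1\mid I_t=x]$, and its excess risk is [1]

$$
\Delta(\hat D)=\int_0^1\mathbb E\sum_{l=1}^L\mathsf{KL}\big(D_t^l(I_t)\,\|\,\hat D_t^l(I_t)\big)\,dt .
$$

The sampler integrates the velocity $\hat b_t(x)=(\hat D_t(x)-x)/(1-t)$ from $x_0$. Its flow map is $\hat X_{s,t}$ and its law at time $t$ is $\hat p_t$. The flow map of $D$ is $X_{s,t}$.

**The existing guarantee.** If $\Delta(\hat D)\le\epsilon$ and $\hat b_t$ is $L_{\hat b}$-Lipschitz, the proof of [1, Proposition 3.2] gives

$$
W_2^2(\hat p_{1-\xi},p_{1-\xi})\le 2(1-\xi)\,\xi^{-2}e^{2L_{\hat b}(1-\xi)}\,\epsilon. \tag{1}
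$$

The constant can be very large even for the exact velocity, whose Jacobian is $t(1-t)^{-3}\operatorname{Cov}(x_1\mid I_t=x)-(1-t)^{-1}I$. For two equally likely sequences that differ at every position, the covariance attains the eigenvalue $L/2$. The constant in (1) is then $\exp(\Theta(L/\xi^3))$ for $\xi\le1/4$. Appendix A discusses further related work.

## 3 Theoretical Framework

We first introduce cavity denoisers and state their guarantee. We then show how to obtain one from a general model, and examine the sharpness of the result.

### 3.1 Cavity denoisers

It is convenient to set $r=t/(1-t)$ and $z=x/(1-t)$. Writing $\hat D_r(z)$ for $\hat D_t(x)$, the interpolant and the sampler become

$$
Z_r=x_0+rx_1\sim q_r,\qquad \frac{dz}{dr}=\hat D_r(z). \tag{2}
$$

This rescaling leaves $g$, $\mathsf{TV}$ and $\mathsf H$ unchanged. Stopping at $t=1-\xi$ means stopping at

$$
r=T:=1/\xi-1 .
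$$

Let $\Delta_r=\mathbb E\sum_l\mathsf{KL}(D_r^l(Z_r)\|\hat D_r^l(Z_r))$. Then $\Delta(\hat D)=\int_0^\infty\Delta_r(1+r)^{-2}dr$.

A denoiser is *well posed* if it is Borel and is locally Lipschitz in $z$, uniformly for $r$ in compact sets. This condition makes the flow well defined. Its constants do not appear in our bounds.

For a prior $\pi$ on $V$, the posterior of a token $v$ observed as $w\sim\mathsf N(re_v,I)$ is

$$
B_r(\pi,w)_v=\frac{\pi_ve^{rw_v}}{\sum_{j}\pi_je^{rw_j}} .
$$

Write $z^{-l}$ for the state with position $l$ removed.

**Definition 3.1.** A *cavity denoiser* is a denoiser of the form

$$
\hat D_r^l(z)=B_r\big(\hat\pi_r^l(z^{-l}),\,z^l\big),\qquad l=1,\dots,L .
$$

The priors $\hat\pi_r^l$ need not be consistent with any joint distribution. By Bayes' rule, $D$ is a cavity denoiser whose prior is the law of $y^l$ given $Z_r^{-l}$; see also [5, Proposition 1].

For any well-posed denoiser, define the *residual* and the *divergence defect*

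$$
R_r=\frac{\partial_rq_r+\operatorname{div}(q_r\hat D_r)}{q_r},\qquad
A_r=\operatorname{div}\hat D_r-r\big(L-|\hat D_r|^2\big).
$$

The residual measures the failure of the learned field to transport $q_r$. The defect is a function of the model alone.

**Lemma 3.2.** *For every well-posed denoiser, almost everywhere,*

$$
R_r=(D_r-\hat D_r)\cdot(z+r\hat D_r)+A_r. \tag{3}
$$

*For a cavity denoiser, $A_r=0$ and*

$$
\|R_r\|_{L^2(q_r)}\le(2+10r)\sqrt{L\min(\Delta_r,L)}. \tag{4}
$$

Appendix C.1 contains the proof. Each noise vector $x_0^l$ in (3) has norm about $\sqrt{|V|}$, but no factor of $|V|$ appears in (4). The reason is that a suitable distance between two Bayes posteriors is a log-Lipschitz function of the observation, so it cannot concentrate on large values of the noise.

### 3.2 Flow language models

Our main result follows from Lemma 3.2.

**Theorem 3.3.** *Let $\hat D$ be a well-posed cavity denoiser with $\Delta(\hat D)\le\epsilon$, for an arbitrary data distribution $p$.*

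*(i) For every $\xi\in(0,1)$,*

$$
\mathsf H^2(\hat p_{1-\xi},p_{1-\xi})\le\frac{5L}{\xi^5}\,\epsilon .
$$

*(ii) If $0<\epsilon\le1$ and $1/\xi=1+2\sqrt{\log(|V|/\epsilon)}$, the decoded text satisfies*

$$
\mathsf{TV}(g_\#\hat p_{1-\xi},p)\le\mathsf H(g_\#\hat p_{1-\xi},p)\le43\sqrt{L\epsilon}\,\log^{5/4}(|V|/\epsilon).
$$

*(iii) For every $\xi\in(0,1)$,*

$$
W_2^2(\hat p_{1-\xi},p_{1-\xi})\le\mathbb E\big|\hat X_{0,1-\xi}(x_0)-X_{0,1-\xi}(x_0)\big|^2\le24L^2\xi^{-5}e^{L/\xi^2}\epsilon .
$$

Appendix C.2 contains the proof. Part (iii) is the conclusion of (1) with a constant depending only on $L$ and $\xi$. Parts (i) and (ii) have no exponential factor. Part (ii) compares with the data distribution itself, so it includes the error from stopping early.

### 3.3 Projection onto cavity form

Requiring the cavity form costs nothing in population loss.

**Theorem 3.4.** *Let $\hat D$ be a Borel denoiser such that $\log\hat D_r$ is Lipschitz in $z$, uniformly for $r$ in compact sets. There is a well-posed cavity denoiser $\tilde D$, constructed from $\hat D$ alone, such that*

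$$
\Delta_r(\tilde D)\le\Delta_r(\hat D)\qquad\text{for every }r\ge0\text{ and every }p .
$$

*The inequality is strict unless $\tilde D_r=\hat D_r$.*

Appendix C.3 contains the proof. For each position and context, the new prior solves the convex problem

$$
\tilde\pi_r^l(z^{-l})=\operatorname*{argmin}_\pi\ \mathbb E_{v\sim\pi,\;w\sim\mathsf N(re_v,I)}\,\mathsf{KL}\big(B_r(\pi,w)\,\|\,\hat D_r^l(w,z^{-l})\big). \tag{5}
$$

This applies Wald's complete class principle [10], that any decision rule is dominated by a Bayes rule, to one token at a time.

Now suppose only that $\hat D$ is Lipschitz, as in (1). The mixture $(1-\lambda)\hat D+\lambda/|V|$ has a Lipschitz logarithm, and its loss is larger by at most $L\log\frac1{1-\lambda}$. We may take $\lambda>0$ arbitrarily small, since Lipschitz constants do not enter Theorem 3.3. Hence **every model covered by (1), after mixing and projection, satisfies Theorem 3.3 with any prescribed $\epsilon'>\epsilon$.**

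### 3.4 Sharpness and extensions

**Theorem 3.5.** *Let $V=\{1,2\}$ and $\epsilon>0$.*

*(i) Let $L\ge1$ and let $p$ be uniform on $V^L$. There is a well-posed cavity denoiser with $\Delta(\hat D)\le\epsilon$ such that, for all $\xi\le1/2$,*

$$
\mathsf H(\hat p_{1-\xi},p_{1-\xi})\ge\mathsf{TV}(g_\#\hat p_{1-\xi},p)\ge\min\Big\{\frac{\sqrt{L\epsilon}}8,\frac1{64}\Big\}.
$$

*(ii) Let $L=1$ and let $p$ be the point mass at token 1. There is a smooth, strictly positive denoiser with $\Delta(\hat D)\le\epsilon$ such that, for all $\xi\le1/3$,*

$$
\mathsf{TV}(g_\#\hat p_{1-\xi},p)\ge1-\tfrac12e^{-(T-2)^2/16}.
$$

Appendix C.4 contains the proof. By (i), the dependence on $L$ and $\epsilon$ is optimal in Theorem 3.3(i) for fixed $\xi\le1/2$, and optimal up to logarithms in Theorem 3.3(ii). By (ii), the projection cannot be omitted in general.

A model that is left unprojected can still be assessed through its defect. The defect can be estimated on noised data without knowing the Jacobian of $D$. The Hellinger bound also holds beyond one-hot encodings.

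**Proposition 3.6.** *(i) Every well-posed denoiser with $\Delta(\hat D)\le\epsilon$ satisfies*

$$
\mathsf{TV}(\hat p_{1-\xi},p_{1-\xi})\le\sqrt{L\log(2|V|)\,\epsilon/\xi^5}+\frac12\int_0^T\mathbb E|A_r(Z_r)|\,dr .
$$

*(ii) Replace the one-hot vectors by embeddings $e_v\in\mathbb R^m$ with $|e_v|\le1$. Suppose a well-posed model predicts token probabilities*

$$
b_v^l\propto\hat\pi_r^l(z^{-l})_v\exp\big(re_v\cdot z^l-r^2|e_v|^2/2\big)
$$

*with excess cross-entropy at most $\epsilon$, and samples by $dz^l/dr=\sum_vb_v^le_v$. Then $\mathsf H^2(\hat p_{1-\xi},p_{1-\xi})\le45L\epsilon/\xi^5$.*

Appendix C.5 contains the proof.

## 4 Algorithmic Aspects

**Parameterization.** A cavity denoiser can be trained directly. One takes a network whose logits at position $l$ ignore $z^l$, adds $rz^l$ to them, and applies the softmax. Hollow transformers [7] compute such logits for all positions in one pass. The objective and the sampler of [1] are unchanged.

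**Euler sampling.** In the coordinates (2), an Euler step of [1] on a grid $0=r_0<\dots<r_N=T$ is exactly

$$
\Psi_n(z)=z+h_n\hat D_{r_n}(z),\qquad h_n=r_{n+1}-r_n .
$$

For any steps $\Psi_n$, set $\tau_n=\mathsf{TV}((\Psi_n)_\#q_{r_n},q_{r_{n+1}})$. By the triangle inequality and data processing, the output of the sampler is within $\sum_n\tau_n$ of $q_T$.

**Theorem 4.1.** *Let $\hat D$ be a cavity denoiser with $\Delta(\hat D)\le\epsilon$. Suppose that for $r\le T$ it is the tokenwise softmax of a $K$-Lipschitz function of $z$. Then the Euler steps satisfy*

$$
\tau_n\le h_n(1+5r_n)\sqrt{L\min(\Delta_{r_n},L)}+h_n^2L(1+K^2).
$$

*If the grid consists of $0$, $T$ and $(U+h\mathbb Z)\cap(0,T)$, with $U$ uniform on $(0,h)$, then*

$$
\mathbb E_U\sum_n\tau_n\le\sqrt{5L\epsilon/\xi^5}+hL(1+K^2)/\xi .
$$

Appendix C.6 contains the proof. Smoothness affects only the number of steps, and does so polynomially. The random shift avoids any assumption on regularity in time.

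**Distillation.** Fix a grid, put $t_n=r_n/(1+r_n)$, and let $\Psi_n$ be the steps of the teacher. An FMLM has a two-time denoiser $\hat\delta_{s,t}$ and generates $g(\hat\delta_{0,1}(x_0))$ in one step. For $n<N$, write $\hat\delta_n(z)$ for $\hat\delta_{t_n,1}$ in the coordinates (2). Let $\hat\delta_N(z)$ be the one-hot encoding of $g(z)$. Define

$$
\ell_n=\mathbb E\sum_l\mathsf{KL}\Big(\hat\delta_{n+1}^l\big(\Psi_n(Z_{r_n})\big)\,\Big\|\,\hat\delta_n^l(Z_{r_n})\Big).
$$

This is the semigroup loss of [1, Proposition 3.4] at the triple $(t_n,t_{n+1},1)$, except that the teacher makes the first jump, as in consistency distillation [14].

**Theorem 4.2.** *For any measurable simplex-valued student, the one-step output $\hat y=g(\hat\delta_0(x_0))$ satisfies*

$$
\mathsf{TV}(\operatorname{Law}(\hat y),p)\le\sum_{n<N}\sqrt{2\ell_n}+\sum_{n<N}\tau_n+\tfrac12L|V|e^{-T^2/4}.
$$

*If the steps $\Psi_n$ are the exact flow of a well-posed cavity denoiser with excess risk at most $\epsilon$, then $\sum_n\tau_n\le\sqrt{5L\epsilon/\xi^5}$ on every grid. For Euler steps, Theorem 4.1 bounds this sum.*

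Appendix C.7 contains the proof. With exact teacher steps, the two training losses therefore control one-step generation with no Lipschitz constant for either model.

## 5 Conclusion

The Lipschitz constant in the cross-entropy guarantee for flow language models can be removed by making each position respond to its own observation according to Bayes' rule. Imposing this form does not worsen the attainable loss. It gives a total variation error of $\tilde O(\sqrt{L\epsilon})$, which is optimal for such flows and carries over to one-step generation.

The results have limitations. They concern population risk, and the sequence-level bounds are informative only when $\epsilon$ is below about $1/L$, as Theorem 3.5 requires. We do not claim that the powers of $\xi$ are optimal. The projection requires $L|V|$ Gaussian averages per evaluation, so direct training is the practical route. Whether a hollow network of a given size matches the loss of a standard transformer is an empirical question that we have not tested. Finally, Theorem 4.2 does not cover the midpoint distillation scheme used in the experiments of [1].

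## A Related work

**Guarantees for deterministic samplers.** Wasserstein analyses [1, 11, 17] use Grönwall's inequality and require Lipschitz-type control of the learned field. Li et al. [2] bound the total variation error of $N$ steps in dimension $d$ by $\tilde O(d/N+\sqrt d\,\varepsilon_{\rm score}+d\,\varepsilon_{\rm Jacobi})$. Here $d=L|V|$, and the training loss does not control the Jacobian error. Huang et al. [3] avoid assuming an accurate Jacobian, but need bounds on two derivatives of the learned score and obtain a square-root dependence on the score error. Cont [4] advocates architectural control of the divergence. For token data, Theorem 3.3(i) needs no derivative bounds and replaces $L|V|$ by $L$. Stochastic samplers and correctors are robust to score error [12, 13], but do not define a deterministic flow map.

**Leave-one-out parameterizations.** Chen and Duvenaud [6] introduced hollow networks to compute divergences cheaply. Leave-one-out posteriors are established in discrete diffusion [7, 8, 9], and we take the word "cavity" from [9]. The closest construction for continuous language flows is ConvergeFlow [5], which multiplies a learned weight by the Gaussian likelihood. Its weight may depend on the token's own state, and its theorem concerns convergence of trajectories to valid embeddings. The cavity form is thus not new. To our knowledge, its use to bound the sampling error by the loss, the projection (5), and the matching lower bound are new.

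**Few-step generation.** Consistency models [14] and flow map matching [15] also bound one-step error by accumulating local errors along trajectories. Theorem 4.2 uses this idea in total variation, where arbitrary measurable maps are contractions.

## B Background on flow maps

We use the following standard Cauchy–Lipschitz facts; see [16]. Let $\hat D_r$ be a bounded Borel field that is locally Lipschitz in $z$, uniformly on compact time intervals. It generates a flow $\Phi_{s,r}$ of locally bi-Lipschitz bijections, and for almost every $z$,

$$
\det\nabla\Phi_{s,r}(z)=\exp\int_s^r\operatorname{div}\hat D_u(\Phi_{s,u}(z))\,du .
$$

Throughout the appendices, all times refer to the clock $r$.

The first inequality below is a form of the transport estimate in [3, Appendix A]. The second is the same argument applied to square roots of densities.

**Lemma B.1.** *For $0\le s\le u$,*

$$
\mathsf{TV}\big((\Phi_{s,u})_\#q_s,q_u\big)\le\frac12\int_s^u\|R_r\|_{L^1(q_r)}\,dr,\qquad
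\mathsf H\big((\Phi_{s,u})_\#q_s,q_u\big)\le\frac12\int_s^u\|R_r\|_{L^2(q_r)}\,dr .
$$

*Proof.* Let $w_r=(q_r\circ\Phi_{s,r})\det\nabla\Phi_{s,r}$, the density of $(\Phi_{s,r}^{-1})_\#q_r$. Both distances are invariant under bijections, so it suffices to compare $w_u$ with $w_s=q_s$. The determinant formula gives

$$
\partial_rw_r=(R_r\circ\Phi_{s,r})\,w_r,\qquad
\partial_r\sqrt{w_r}=\tfrac12(R_r\circ\Phi_{s,r})\sqrt{w_r}.
$$

By a change of variables, $\|\partial_rw_r\|_{L^1}=\|R_r\|_{L^1(q_r)}$ and $\|\partial_r\sqrt{w_r}\|_{L^2}=\frac12\|R_r\|_{L^2(q_r)}$. Integrate in $r$ and apply Minkowski's inequality. ∎

## C Theoretical details

### C.1 Proof of Lemma 3.2

We begin with the estimate for a single token.

**Lemma C.1.** *Fix priors $\pi,\hat\pi$, a token $k$, and $r\ge0$. Let $z=re_k+\zeta$ with $\zeta\sim\mathsf N(0,I)$. Put*

$$
a=B_r(\pi,z),\qquad b=B_r(\hat\pi,z),\qquad S=1-\Big(\sum_v\sqrt{a_vb_v}\Big)^2 .
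$$

*Then $S\le\min\{1,\mathsf{KL}(a\|b)\}$ and*

$$
\big\|(a-b)\cdot(z+rb)\big\|_{L^2}\le(2+10r)\sqrt{\mathbb ES}.
$$

*Proof.* Jensen's inequality gives $\sum_v\sqrt{a_vb_v}\ge e^{-\mathsf{KL}(a\|b)/2}$, which proves the first claim. Cauchy–Schwarz gives

$$
2\,\mathsf{TV}(a,b)\le|\sqrt a-\sqrt b|\,|\sqrt a+\sqrt b|=2\sqrt S .
$$

Split

$$
(a-b)\cdot(z+rb)=(a-b)\cdot\zeta+r(a-b)\cdot(e_k+b).
$$

The entries of $e_k+b$ lie in $[0,2]$. The second term is therefore at most $2r\,\mathsf{TV}(a,b)\le2r\sqrt S$ in absolute value.

*Reduction to pairs.* Since $a$ and $b$ sum to one,

$$
(a-b)\cdot\zeta=\sum_{v<w}(a_vb_w-a_wb_v)(\zeta_v-\zeta_w).
$$

Lagrange's identity gives

$$
S=\sum_{v<w}\big(\sqrt{a_vb_w}-\sqrt{a_wb_v}\big)^2. \tag{6}
$$

Factor $a_vb_w-a_wb_v$ as a difference of squares and apply Cauchy–Schwarz:

$$
\big((a-b)\cdot\zeta\big)^2\le2\sum_{v\ne w}F_{vw}\,(\zeta_v-\zeta_w)^2,\qquad F_{vw}:=S\,a_vb_w. \tag{7}
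$$

*Log-Lipschitz weights.* Substituting Bayes' rule in (6) gives

$$
S=\frac{\sum_{i<j}c_{ij}\,e^{r(z_i+z_j)}}{\big(\sum_i\pi_ie^{rz_i}\big)\big(\sum_j\hat\pi_je^{rz_j}\big)},\qquad
c_{ij}=\big(\sqrt{\pi_i\hat\pi_j}-\sqrt{\pi_j\hat\pi_i}\big)^2\ge0 .
$$

Hence $F=F_{vw}$ is either identically zero or everywhere positive. In the latter case,

$$
\nabla\log F=r\,(\mu+e_v+e_w-2a-2b), \tag{8}
$$

where $\mu$ is a convex combination of the vectors $e_i+e_j$ with $i<j$. The entries of $\mu$, $a$ and $b$ lie in $[0,1]$. For the unit vector $n=(e_v-e_w)/\sqrt2$, we obtain $|\partial_nF|\le\kappa F$ with $\kappa=5r/\sqrt2$.

*Integration by parts.* The variable $\gamma=n\cdot\zeta$ is standard normal, and $F$ is smooth and bounded. Thus

$$
\mathbb E[\gamma^2F]=\mathbb EF+\mathbb E[\gamma\,\partial_nF]\le\mathbb EF+\kappa\sqrt{\mathbb EF}\sqrt{\mathbb E[\gamma^2F]} .
$$

Solving this quadratic inequality gives $\mathbb E[\gamma^2F]\le(1+\kappa)^2\,\mathbb EF$.

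Since $(\zeta_v-\zeta_w)^2=2\gamma^2$ and $\sum_{v\ne w}F_{vw}\le S$, inequality (7) yields

$$
\|(a-b)\cdot\zeta\|_{L^2}\le(2+5\sqrt2\,r)\sqrt{\mathbb ES}.
$$

The lemma follows because $5\sqrt2+2<10$. ∎

*Proof of Lemma 3.2.* Differentiating the Gaussian mixture $q_r$ and using $|x_1|^2=L$ gives

$$
\nabla\log q_r=rD_r-z,\qquad\partial_r\log q_r=z\cdot D_r-rL .
$$

Therefore

$$
R_r=(z\cdot D_r-rL)+\hat D_r\cdot(rD_r-z)+r(L-|\hat D_r|^2)+A_r,
$$

which is (3).

For a cavity denoiser, the Jacobian of $b=\hat D_r^l$ with respect to $z^l$ is $r(\operatorname{diag}b-bb^\top)$. Its trace is $r(1-|b|^2)$. Summing over $l$ gives $A_r=0$.

Now condition on $y$ and on the noise at all positions other than $l$. The true and learned priors at position $l$ are then fixed, and $Z_r^l=re_{y^l}+x_0^l$ with $x_0^l$ standard Gaussian. Lemma C.1 applies to the $l$-th block of (3). Writing $S_l$ for the corresponding quantity $S$, we get

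$$
\|R_r\|_{L^2(q_r)}\le(2+10r)\sum_l\sqrt{\mathbb ES_l}\le(2+10r)\sqrt{L\sum_l\mathbb ES_l}.
$$

Finally, $\sum_l\mathbb ES_l\le\min(\Delta_r,L)$. ∎

### C.2 Proof of Theorem 3.3

*(i) Hellinger bound.* By Cauchy–Schwarz,

$$
\int_0^T(1+r)\sqrt{\Delta_r}\,dr\le\Big(\int_0^T(1+r)^4dr\Big)^{1/2}\sqrt\epsilon\le\sqrt{\frac{\epsilon}{5\xi^5}}. \tag{9}
$$

Since $1+5r\le5(1+r)$, inequalities (4) and (9) give

$$
\frac12\int_0^T\|R_r\|_{L^2(q_r)}\,dr\le\int_0^T(1+5r)\sqrt{L\Delta_r}\,dr\le\sqrt{5L\epsilon/\xi^5}. \tag{10}
$$

Apply Lemma B.1.

*(ii) Decoded text.* Decoding $Z_T$ fails only if $(x_0^l)_v-(x_0^l)_{y^l}\ge T$ for some $l$ and some $v\ne y^l$. Each such difference has law $\mathsf N(0,2)$, so

$$
\mathsf{TV}(g_\#q_T,p)\le\tfrac12L|V|e^{-T^2/4}. \tag{11}
$$

Put $\Lambda=\log(|V|/\epsilon)\ge\log2$, so that $T=2\sqrt\Lambda$. Then (11) gives $\mathsf H(g_\#q_T,p)\le\sqrt{L\epsilon}$. By part (i), data processing and the triangle inequality,

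$$
\mathsf H(g_\#\hat p_{1-\xi},p)\le\sqrt{L\epsilon}\,\Big(1+\sqrt5\,(1+2\sqrt\Lambda)^{5/2}\Big).
$$

The bracket divided by $\Lambda^{5/4}$ decreases in $\Lambda$, and is less than $43$ at $\Lambda=\log2$.

*(iii) Wasserstein bound.* The exact denoiser has zero residual, so its flow has marginals $q_r$. Moreover, $\nabla D_r=r\operatorname{Cov}(x_1\mid Z_r=z)$ has operator norm at most $rL$.

Start the exact trajectory $z_r$ and the learned trajectory $\hat z_r$ at $x_0$. Grönwall's inequality, applied with the Lipschitz constant of the exact field, gives

$$
\mathbb E|\hat z_T-z_T|^2\le Te^{LT^2}\int_0^T\mathbb E_{\hat q_r}|\hat D_r-D_r|^2\,dr,
$$

where $\hat q_r$ is the density of $\hat z_r$.

We have $\hat q_r\le2q_r+2(\sqrt{\hat q_r}-\sqrt{q_r})^2$ and $|\hat D_r-D_r|^2\le2L$. Pinsker's inequality and part (i) then give

$$
\mathbb E_{\hat q_r}|\hat D_r-D_r|^2\le4\Delta_r+20L^2\epsilon/\xi^5\qquad(r\le T).
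$$

Since $\int_0^T\Delta_r\,dr\le\epsilon/\xi^2$ and $T\le1/\xi$, the integral is at most $24L^2\epsilon/\xi^6$. Multiplying by $Te^{LT^2}$, and by $\xi^2$ to return to the coordinate $x=\xi z$, proves the claim. ∎

### C.3 Proof of Theorem 3.4

Fix $r$, $l$ and $z^{-l}$, and write $f(w)=\hat D_r^l(w,z^{-l})$. Let $P_v=\mathsf N(re_v,I)$ and $P_\pi=\sum_v\pi_vP_v$. The *risk vector* of $f$ is

$$
\rho_v=\mathbb E_{w\sim P_v}[-\log f_v(w)].
$$

It is finite because $\log f$ is Lipschitz. Let $\mathcal E(\pi)$ be the conditional entropy of $v\sim\pi$ given $w\sim P_v$. The objective in (5) equals

$$
G(\pi)=\pi\cdot\rho-\mathcal E(\pi).
$$

It is continuous, convex and nonnegative, and so has a minimizer $\tilde\pi$ on the simplex.

*The minimizer is interior.* Write $\mathcal E(\pi)=\operatorname{Ent}(\pi)-\mathcal I(\pi)$, where $\mathcal I$ is the mutual information. Suppose $\pi_v=0$, and put $\pi^\lambda=(1-\lambda)\pi+\lambda e_v$. Then

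$$
\operatorname{Ent}(\pi^\lambda)\ge(1-\lambda)\operatorname{Ent}(\pi)+\lambda\log(1/\lambda).
$$

Since $\mathsf{KL}(P_v\|P_j)\le r^2$ for all $j$, we also have

$$
\mathcal I(\pi^\lambda)\le\sum_j\pi_j^\lambda\,\mathsf{KL}(P_j\|P_\pi)\le(1-\lambda)\mathcal I(\pi)+\lambda r^2 .
$$

Thus $G(\pi^\lambda)\le G(\pi)-\lambda\log(1/\lambda)+O(\lambda)$, and $\pi$ is not a minimizer.

*The risk improves for every token.* Let $\tilde\rho$ be the risk vector of $B_r(\tilde\pi,\cdot)$, which is finite because $\tilde\pi$ is interior. The chain rule for relative entropy gives

$$
d(\pi,\tilde\pi):=\mathbb E_{P_\pi}\mathsf{KL}\big(B_r(\pi,w)\|B_r(\tilde\pi,w)\big)=\mathsf{KL}(\pi\|\tilde\pi)-\mathsf{KL}(P_\pi\|P_{\tilde\pi}). \tag{12}
$$

Also $d(\pi,\tilde\pi)=\pi\cdot\tilde\rho-\mathcal E(\pi)$, so

$$
G(\pi)=\pi\cdot(\rho-\tilde\rho)+d(\pi,\tilde\pi).
$$

By (12), $0\le d(\pi,\tilde\pi)=O(|\pi-\tilde\pi|^2)$ near $\tilde\pi$. Optimality at an interior point therefore forces $\rho-\tilde\rho$ to be a constant vector. Hence

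$$
\rho_v-\tilde\rho_v=G(\tilde\pi)\ge0\quad\text{for all }v,\qquad G(\pi)-G(\tilde\pi)=d(\pi,\tilde\pi). \tag{13}
$$

*Uniqueness and regularity.* Let $\alpha_r=\int\min_vP_v(w)\,dw$, identifying each $P_v$ with its density. This function of $r$ is positive and continuous. The laws $P_v$ share a common component of mass $\alpha_r$, so joint convexity and data processing give $\mathsf{KL}(P_\pi\|P_{\tilde\pi})\le(1-\alpha_r)\mathsf{KL}(\pi\|\tilde\pi)$. By (12), (13) and Pinsker's inequality,

$$
G(\pi)-G(\tilde\pi)\ge\tfrac12\alpha_r|\pi-\tilde\pi|_1^2 .
$$

In particular, the minimizer is unique. Apply this inequality to two risk vectors $\rho,\rho'$, each at the minimizer of the other, and add. This gives

$$
|\tilde\pi-\tilde\pi'|_1\le|\rho-\rho'|_\infty/\alpha_r .
$$

The vector $\rho$ is Lipschitz in $z^{-l}$, uniformly for $r$ in compact sets, so the same holds for $\tilde\pi$. Uniqueness and joint continuity of $G$ make $\tilde\pi$ continuous in $(r,\rho)$, and hence Borel in $(r,z^{-l})$. Thus $\tilde D_r^l(z)=B_r(\tilde\pi_r^l(z^{-l}),z^l)$ is a well-posed cavity denoiser.

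*Comparison of losses.* For any $p$, the conditional law of $Z_r^l$ given $y$ and $Z_r^{-l}$ is $P_{y^l}$. By (13), replacing $\hat D$ with $\tilde D$ lowers the conditional expected loss at position $l$ by $G(\tilde\pi)\ge0$. Averaging and summing over $l$ proves the inequality.

If equality holds, then $G(\tilde\pi)=0$ for every $l$ and almost every context, because $q_r$ is positive. By (5) and continuity, $\tilde D_r=\hat D_r$. ∎

### C.4 Proof of Theorem 3.5

Write $u_l=z_1^l-z_2^l$. The decoder reads the signs of the $u_l$, and at $r=0$ these variables are independent $\mathsf N(0,2)$.

*(i) A parity bias.* Set

$$
\eta=\min\Big\{2\sqrt{\epsilon/L},\ \frac1{4L}\Big\},\qquad\psi(u)=\max\{-1,\min\{1,u/\eta\}\}.
$$

Choose the priors

$$
\hat\pi_r^l\propto(e^{\theta_l},e^{-\theta_l}),\qquad\theta_l=\eta\,\mathbf 1_{\{r\le1\}}\prod_{k\ne l}\psi(u_k).
$$

They define a well-posed cavity denoiser. The true priors are uniform. By (12), the excess risk at one position is at most $\mathbb E\log\cosh\theta_l\le\frac12\eta^2\mathbf 1_{\{r\le1\}}$. Hence $\Delta(\hat D)\le L\eta^2/4\le\epsilon$.

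The flow satisfies

$$
\dot u_l=\tanh(ru_l/2+\theta_l).
$$

Call a state *even* if $\prod_lu_l>0$ and *odd* if $\prod_lu_l<0$. In an even state, $\theta_lu_l\ge0$ for every $l$. Every $|u_l|$ is then nondecreasing, so the state remains even.

Let $E_l$ be the event that the initial state is odd, $|u_l|<\eta/2$, and $|u_k|\ge2\eta$ for all $k\ne l$. Let $s_k$ denote the initial signs. We show that on $E_l$ the state is even at $r=1$.

As long as $s_ku_k\ge0$, its derivative is at least $-\eta$. For $k\ne l$, this gives $s_ku_k\ge\eta$ and $\psi(u_k)=s_k$ throughout $[0,1]$. Consequently $w=s_lu_l$ satisfies, while $w\le\eta/2$ and $r\le1$,

$$
\dot w=\tanh(rw/2-\eta)\le-\tanh(3\eta/4)\le-\eta/2 .
$$

Thus $w<0$ at $r=1$. Exactly one sign has changed, and the state is even.

The events $E_l$ are disjoint, and the initial signs are independent of the magnitudes. For $u\sim\mathsf N(0,2)$ and $\eta\le1/4$, we have $\mathbb P(|u|<\eta/2)\ge\eta/4$ and $\mathbb P(|u|<2\eta)\le2\eta$. For every $T\ge1$, it follows that

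$$
\mathbb P(\text{even at time }T)\ge\frac12+L\cdot\frac12\cdot\frac\eta4\,(1-2\eta)^{L-1}\ge\frac12+\frac{L\eta}{16}.
$$

Under $p$, the corresponding event has probability $1/2$. This proves the total variation bound. By symmetry $g_\#p_{1-\xi}=p$, so data processing gives the Hellinger bound.

*(ii) Moving barriers.* Like the sawtooth example of [2], this construction uses a periodic error to concentrate trajectories. Here the error also carries them across the decision boundary.

Choose a smooth 1-periodic function $a$ with values in $(0,3/4]$, with $a(0)=3/4$ and $\int_0^1a\le\epsilon/4$. Let the model assign probability $a(\theta)$ to token 2, where $\theta=u_1+r/2$.

Under $q_r$, the variable $\theta$ is Gaussian with variance 2, so its density modulo 1 is at most 2. Since $-\log(1-a)\le2a$ on $[0,3/4]$, we get $\Delta_r\le4\int_0^1a\le\epsilon$ for every $r$. Hence $\Delta(\hat D)\le\epsilon$.

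Along the flow, $\dot\theta=3/2-2a(\theta)$. Every integer is an equilibrium, so $\theta(T)\le\theta(0)+1$. Equivalently,

$$
u_1(T)\le u_1(0)+1-T/2 .
$$

For $T\ge2$, token 1 is therefore decoded with probability at most $\mathbb P(u_1(0)\ge T/2-1)\le\frac12e^{-(T-2)^2/16}$. ∎

### C.5 Proof of Proposition 3.6

*(i) General denoisers.* At position $l$, write $a=D_r^l$, $b=\hat D_r^l$ and $\zeta=x_0^l$. Then

$$
|(a-b)\cdot(Z_r^l+rb)|\le2\,\mathsf{TV}(a,b)\,(|\zeta|_\infty+r).
$$

Since $\mathbb Ee^{\zeta_v^2/4}=\sqrt2$, Jensen's inequality gives $\mathbb E|\zeta|_\infty^2\le4\log(2|V|)$. By (3), Pinsker's inequality and Cauchy–Schwarz,

$$
\tfrac12\|R_r\|_{L^1(q_r)}\le(1+r)\sqrt{2L\log(2|V|)\,\Delta_r}+\tfrac12\mathbb E|A_r(Z_r)|.
$$

Apply (9) and Lemma B.1.

*(ii) General embeddings.* At position $l$, let $a,b$ be the true and learned token posteriors, and let $\bar a,\bar b$ be their mean embeddings. Both posteriors have the stated form, with priors that do not depend on $z^l$.

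The contribution of this position to $\partial_r\log q_r$ is $z^l\cdot\bar a-r\sum_va_v|e_v|^2$. Its contribution to the divergence is $r(\sum_vb_v|e_v|^2-|\bar b|^2)$, and $\nabla_{z^l}\log q_r=r\bar a-z^l$. With $z^l=re_k+\zeta$, its contribution to the residual is therefore

$$
(\bar a-\bar b)\cdot\zeta+r\sum_v(a_v-b_v)\big[e_v\cdot(e_k+\bar b)-|e_v|^2\big].
$$

The bracket lies in $[-3,1]$, so the second term is at most $4r\sqrt S$ in absolute value.

For the first term, (7) holds with $(e_v-e_w)\cdot\zeta$ in place of $\zeta_v-\zeta_w$. Absorb the factors $e^{-r^2|e_v|^2/2}$ into the priors. Then (8) holds with $\bar a,\bar b$ in place of $a,b$, and gives $|\nabla\log F_{vw}|\le8r$. Since $|e_v-e_w|\le2$, the same integration by parts yields

$$
\|(\bar a-\bar b)\cdot\zeta\|_{L^2}\le\sqrt8\,(1+8r)\sqrt{\mathbb ES}.
$$

As $\sqrt8(1+8r)+4r\le3(2+10r)$, inequality (4) holds with an extra factor of 3. The proof of Theorem 3.3(i) then gives the constant $45$. ∎

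### C.6 Proof of Theorem 4.1

Consider one step $\Psi(z)=z+h\hat D_r(z)$. If $hK\ge1$, the claimed bound exceeds 1. Assume therefore that $hK<1$.

The Jacobian of the tokenwise softmax is block diagonal, with blocks $\operatorname{diag}b-bb^\top$. Each block has operator norm at most $1/2$ and Frobenius norm at most 1. Thus $J=\nabla\hat D_r$ satisfies $\|J\|_{\rm op}\le K/2$ and $\|J\|_F^2\le LK^2$ almost everywhere. In particular, $\Psi$ is a bi-Lipschitz bijection.

For $k\ge2$, we have $|\operatorname{tr}(hJ)^k|\le2^{-(k-2)}h^2\|J\|_F^2$. The power series of the logarithm then gives

$$
\log\det(I+hJ)\ge h\operatorname{div}\hat D_r-h^2LK^2 .
$$

The Gaussian mixture formula gives

$$
\frac{q_{r+h}(\Psi(z))}{q_r(z)}=\mathbb E\Big[\exp\Big(-h(z-rx_1)\cdot(\hat D_r-x_1)-\tfrac{h^2}2|\hat D_r-x_1|^2\Big)\,\Big|\,Z_r=z\Big].
$$

By Jensen's inequality and $|\hat D_r-x_1|^2\le2L$, the logarithm of this ratio is at least

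$$
h\big(\partial_r\log q_r+\hat D_r\cdot\nabla\log q_r\big)-h^2L .
$$

The pulled-back density $w=(q_{r+h}\circ\Psi)\det\nabla\Psi$ therefore satisfies

$$
\log(w/q_r)\ge hR_r-h^2L(1+K^2).
$$

Since $q_rR_r=\partial_rq_r+\operatorname{div}(q_r\hat D_r)$ integrates to zero, $\mathbb E_{q_r}(-R_r)_+=\frac12\mathbb E_{q_r}|R_r|$. Using $1-x\le-\log x$, we conclude that

$$
\mathsf{TV}(\Psi_\#q_r,q_{r+h})=\mathbb E_{q_r}(1-w/q_r)_+\le\tfrac h2\,\mathbb E_{q_r}|R_r|+h^2L(1+K^2).
$$

Inequality (4) proves the first claim.

On the shifted grid, every step has length at most $h$. The first-order term of the step from $r=0$ is at most $hL$. The other first-order terms have expected sum at most $\int_0^T(1+5r)\sqrt{L\Delta_r}\,dr$, which (10) bounds. Finally, $\sum_nh_n^2\le hT$ and $1+T=1/\xi$, which gives the second claim. ∎

### C.7 Proof of Theorem 4.2

By gluing maximal couplings, construct $U_0=x_0,U_1,\dots,U_N$ such that

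$$
U_n\sim q_{r_n},\qquad\mathbb P\big(U_{n+1}\ne\Psi_n(U_n)\big)=\tau_n .
$$

Let $Q_n(z)$ be the product distribution on $V^L$ with marginals $\hat\delta_n^l(z)$. In particular, $Q_N(z)$ is the point mass at $g(z)$. Define

$$
W=\sum_{n<N}\mathsf{TV}\big(Q_{n+1}(\Psi_n(U_n)),\,Q_n(U_n)\big).
$$

Relative entropy is additive over products, so Pinsker's and Jensen's inequalities give $\mathbb EW\le\sum_n\sqrt{\ell_n/2}$.

Suppose that $U_{n+1}=\Psi_n(U_n)$ for every $n$ and that $W<1/2$. The triangle inequality shows that $Q_0(x_0)$ gives mass greater than $1/2$ to the sequence $g(U_N)$. Each marginal then gives mass greater than $1/2$ to the corresponding token, so $\hat y=g(U_N)$. A union bound and Markov's inequality give

$$
\mathbb P\big(\hat y\ne g(U_N)\big)\le\sum_n\tau_n+\sum_n\sqrt{2\ell_n}.
$$

Since $U_N\sim q_T$, inequality (11) proves the first claim.

For exact teacher steps, apply Lemma B.1 on each interval $[r_n,r_{n+1}]$ and sum. Inequality (10) gives $\sum_n\tau_n\le\sqrt{5L\epsilon/\xi^5}$. ∎
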